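# The optimal number of grid points for following an $\ell_2$-regularized solution path

Claude

*Autonomous unpublished manuscript*

## Abstract

A path following algorithm solves a regularized M-estimation problem on a grid of tuning parameters and interpolates the solutions. For a differentiable convex loss with an $\ell_2$ penalty, Zhu and Liu [2023] proved that $\mathcal O(\epsilon^{-1/2})$ grid points give suboptimality of order $\epsilon$ along the whole path. We determine the optimal number of grid points for each individual loss, including the leading constant. It is $(\Lambda+o(1))\epsilon^{-1/2}$, where, for smooth losses, $\Lambda$ is half a weighted length of the path in the Hessian metric of the loss. A single algorithm attains this count for every convex loss. In dimension at least two, no method that guarantees accuracy from convexity and differentiability does better on any differentiable convex loss, whatever interpolation it uses. At each fixed $\epsilon$, our algorithm is also within a logarithmic factor of the smallest grid that passes our error test, and this factor is unavoidable. The upper bounds do not need differentiability. For piecewise linear losses, the count falls to $\mathcal O(\log(1/\epsilon))$ per linear piece of the path.

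## 1 Introduction

Fitting a regularized M-estimator means computing

$$\arg\min_{\theta\in\mathbb R^p}\ L_n(\theta)+\tfrac\lambda2\|\theta\|^2$$

for an empirical loss $L_n$ and a tuning parameter $\lambda$. A good value of $\lambda$ is rarely known beforehand, so the problem is solved on a grid and the solutions are joined into an approximate path. Each grid point costs one call to an optimization routine. The basic question is how many calls a prescribed accuracy requires.

Zhu and Liu [2023, Theorems 3 and 4] gave a step size rule and a stopping criterion that achieve error $\mathcal O(\epsilon)$ with $\mathcal O(\epsilon^{-1/2})$ grid points for any differentiable convex loss. This leaves open how many points a given loss needs. Their steps depend on the norm of the solution, so they remain small even where interpolation makes no error.

We answer this question under the same assumptions. Our starting point is a new bound on the interpolation error, computable from two neighboring solutions (Theorem 1). It leads to an algorithm with error at most $\epsilon$, whose grid is never more than a logarithmic factor larger than the best grid certified by this bound (Theorem 2). The main result is that the algorithm uses at most $(\Lambda+o(1))\epsilon^{-1/2}$ points, for an explicit functional $\Lambda$ of the path (Theorem 3), and that this is optimal for every differentiable convex loss when $p\ge2$ (Theorem 4). For piecewise linear losses the dependence on $\epsilon$ becomes logarithmic (Theorem 5). Finally, the logarithmic factor in Theorem 2 cannot be removed (Theorem 6).

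The rate $\epsilon^{-1/2}$ goes back to Giesen et al. [2012], who also proved a worst-case lower bound for piecewise constant paths, and to Mairal and Yu [2012] for the Lasso. Ndiaye et al. [2019] built grids from duality gaps and regularity constants of the loss. Zhu and Liu [2021] counted Newton and gradient steps. Liu and Grigas [2023] and Dong et al. [2025] obtained faster rates when higher derivatives of the loss or of the path are controlled. Theorem 4 shows that such control must be promised in advance: a method that is correct for all differentiable convex losses needs $(\Lambda-o(1))\epsilon^{-1/2}$ points even on a quadratic.

Several of our ideas have precedents in approximation theory. Adaptive bisection for convex functions was analyzed by Rote [1992], and our count of bisections follows Birman and Solomyak [1967]. Sharp constants obtained by equidistributing a curvature integral appear in McClure and Vitale [1975]. Measuring a schedule in a Hessian metric recalls the thermodynamic length of Salamon and Berry [1983]. Comparisons with the best grid for a given instance were made by Baran and Demaine [2005] for Lipschitz curves, by Daskalakis et al. [2016] for convex Pareto curves, and by Simchowitz et al. [2018] for convex regression. We know of no earlier result that identifies the optimal number of grid points for an individual regularization path.

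Section 2 presents the algorithm and its optimality. Section 3 treats piecewise linear losses, Section 4 gives examples, and Section 5 discusses limitations. Proofs are in the supplementary material that follows the references.

## 2 Path following algorithms

Write $L=L_n$ and let $\|\cdot\|$ be the Euclidean norm. We use the parametrization and error measure of Zhu and Liu [2023]:

$$s_t=e^t-1,\qquad F_t(\theta)=s_tL(\theta)+\tfrac12\|\theta\|^2,\qquad f_t=e^{-t}F_t,\qquad \theta(t)=\arg\min_\theta F_t(\theta).$$

The *error* of an approximate path $\tilde\theta$ at $t$ is $f_t(\tilde\theta(t))-f_t(\theta(t))$. It should be at most $\epsilon$ for all finite $t\in[0,t_{\max}]$.

**Assumption (A).** The loss $L:\mathbb R^p\to\mathbb R$ is convex, and either $t_{\max}<\infty$ or $L$ has a minimizer.

In the second case $\theta(\infty)$ denotes the minimizer of smallest norm, which is the limit of $\theta(t)$ [Zhu and Liu, 2023, Corollary S1]. Let $G$ be the norm of a subgradient of $L$ at $0$, and put

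$$R=\|\theta(t_{\max})\|,\qquad \Delta=L(0)-L(\theta(t_{\max})),\qquad B=\Delta+R^2/2 .$$

At a grid point $c$, the solver returns a point $\theta_c$ and a number $\xi_c\ge0$ such that

$$F_c(\theta_c)-F_c(\theta(c))\le \xi_c^2/2. \tag{1}$$

For differentiable $L$ one may take $\xi_c=\|\nabla F_c(\theta_c)\|$. Otherwise a duality gap can be used. At the origin, $\theta_0=0$ and $\xi_0=0$. Between neighboring grid points $a<b$ we interpolate linearly in $e^t$:

$$\tilde\theta(t)=\frac{e^b-e^t}{e^b-e^a}\,\theta_a+\frac{e^t-e^a}{e^b-e^a}\,\theta_b . \tag{2}$$

For $I=[a,b]$, with length $|I|=b-a$, define

$$W(I)=L(\theta(a))-L(\theta(b))-\frac{\|\theta(b)-\theta(a)\|^2}{e^b-e^a},\qquad E(I)=\tanh\!\Big(\frac{|I|}4\Big)W(I).$$

Their computable counterparts are

$$\hat W(I)=L(\theta_a)-L(\theta_b)-\frac{(\|\theta_b-\theta_a\|-\xi_a-\xi_b)_+^2}{e^b-e^a},\qquad \hat E(I)=\frac{\max(\xi_a,\xi_b)^2}{2}+\tanh\!\Big(\frac{|I|}4\Big)\hat W(I)_+ .$$

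**Theorem 1.** *If $L$ is convex and (1) holds at $a$ and $b$, then the error of (2) is at most $\hat E(I)$ throughout $I$. With exact solutions it is at most $E(I)$.*

An expression of the same form as $W$ was used by Nochetto et al. [2000] to estimate the error of the implicit Euler method for gradient flows. On a regularization path, $W$ is nonnegative and superadditive (Lemma S1), and our counting arguments rest on these two facts.

For differentiable $L$, Lemma S1 also gives

$$E(I)\le\frac{(e^b-e^a)^2\|\nabla L(\theta(a))\|^2}{4(e^{a/2}+e^{b/2})^2}.$$

With exact solutions, the right side is at most a quarter of the interpolation term in bound (5) of Zhu and Liu [2023], and about a sixteenth of it on short intervals. The left side can be far smaller, and it can vanish while the path is moving.

Let $m=\lceil\ln(1/\epsilon)\rceil$. When a grid point $c$ is created, let $\alpha$ be the largest length of a grid interval adjacent to it. We run any solver until

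$$\xi_c^2+\alpha G\xi_c\le \frac{\epsilon}{3m}. \tag{3}$$

Points are never solved again. Since $E(I)$ typically scales like $|I|^2$, cutting $I$ into $(E(I)/\epsilon)^{1/2}$ equal parts should just suffice. Algorithm 1 makes this prediction on a coarse pilot grid and repairs the failures by bisection. The number of repairs made so far sets a safety margin for later predictions.

---

**Algorithm 1** Path following with a pilot grid.

**Input:** $\epsilon\in(0,1/4]$ and $t_{\max}\in(0,\infty]$. Every new grid point is solved until (3) holds.

1. Set $T=t_{\max}$ if $t_{\max}<\infty$, and $T=\ln(1+\epsilon^{-2})$ otherwise. Start with the grid $\{0,T\}$.
2. Bisect intervals with $\hat E>m^2\epsilon$ until none remains. Call the resulting intervals *cells*. Set $X=0$.
3. For each cell $I$ with $\hat E(I)>\epsilon$, from left to right:
   - (a) cut $I$ into $\Big\lceil(1+\min\{1,X\sqrt\epsilon\})\sqrt{\hat E(I)/\epsilon}\,\Big\rceil$ equal *parts*;
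   - (b) within these parts, bisect intervals with $\hat E>\epsilon$ until none remains, and add the number of bisections to $X$.
4. Return the interpolant (2), extended by $\theta_T$ for $t>T$.

---

Let $N(\epsilon)$ be the number of nonzero grid points. As a benchmark, let $K(\epsilon)$ be the smallest number of intervals in a partition of $[0,T]$ with $E\le\epsilon$ on every interval. This is the size of the best grid that Theorem 1 certifies with exact solutions, chosen with full knowledge of the path.

**Theorem 2.** *Under Assumption (A), Algorithm 1 terminates, and its error on $[0,T]$ is at most $\epsilon$. If $t_{\max}=\infty$, its error on $[T,\infty)$ is at most $\epsilon^2(1+R^2)/2$. Moreover,*

$$N(\epsilon)\le\min\Big\{1+6\sqrt{T\Delta/\epsilon},\ \ 1+4T+14\sqrt{B/\epsilon}\Big\} \tag{4}$$

*and*

$$N(\epsilon)\le 2K(\epsilon)\,\big\{2m+\log_2(1+T\Delta/\epsilon)\big\}. \tag{5}$$

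Bound (4) recovers the rate of Zhu and Liu [2023] without differentiability. To find the exact constant, note that the path is locally Lipschitz. We may therefore define, for almost every $t$,

$$\omega(t)=\frac{\langle\theta(t),\theta'(t)\rangle}{e^t-1}-e^{-t}\|\theta'(t)\|^2,\qquad\text{and set}\qquad \Lambda=\frac12\int_0^{t_{\max}}\sqrt{\omega(t)}\,dt .$$

Lemma S1 shows that $\omega\ge0$ and $\Lambda\le\min\{\sqrt B,\sqrt{t_{\max}\Delta}/2\}$. If $L$ is twice continuously differentiable, then

$$\Lambda=\frac12\int_0^{t_{\max}}\sqrt{(1-e^{-t})\,\theta'(t)^\top\nabla^2L(\theta(t))\,\theta'(t)}\ dt .$$

For a generalized linear model with canonical link, this is half a weighted Fisher length of the path.

**Theorem 3.** *Under Assumption (A), Algorithm 1 satisfies*
$$\limsup_{\epsilon\to0}\sqrt\epsilon\,N(\epsilon)\le\Lambda .$$

We next compare Algorithm 1 with all other ways of choosing and using a grid. A *grid method* picks finite values $c\in[0,t_{\max}+1]$ adaptively, possibly at random. At each one, and at $c=0$ for free, it receives $\theta(c)$ and any local information about $L$ at $\theta(c)$, such as all existing derivatives. Local means that two losses that agree near $\theta(c)$ give the same reply. The method then returns an arbitrary path.

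We call the method *$\delta$-valid* if the following holds for each finite $T'\le t_{\max}$ and all $\epsilon$ below a threshold that does not depend on the loss. For every differentiable convex loss with a minimizer, the error on $[0,T']$ is at most $\epsilon$ with probability at least $1-\delta$.

**Theorem 4.** *Let $p\ge2$, and let $L$ be any differentiable loss satisfying Assumption (A). The number $N'(\epsilon)$ of grid points that a $\delta$-valid grid method uses on $L$ satisfies*
$$\liminf_{\epsilon\to0}\sqrt\epsilon\ \mathbb E N'(\epsilon)\ge(1-2\delta)\Lambda .$$

Algorithm 1 with an exact solver is $0$-valid. Hence its count satisfies $\sqrt\epsilon N(\epsilon)\to\Lambda$, and no $0$-valid method has a smaller constant on even one such loss. The proof hides a small change of the loss in any gap of the grid that is too long. The change is tilted to one of the two sides of the path, and no output is accurate for both tilts.

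## 3 Extensions to piecewise linear loss functions

Theorems 1–3 apply to nondifferentiable losses, a case that Zhu and Liu [2023] left for future work. Suppose that $L$ is a maximum of finitely many affine functions, as are the empirical hinge, absolute deviation and quantile losses. The path then solves a parametric quadratic program and is piecewise affine in $e^t$ [see, e.g., Hastie et al., 2004].

**Theorem 5.** *Let $L$ be a maximum of finitely many affine functions and satisfy Assumption (A). If its path on $[0,t_{\max}]$ has $k$ pieces that are affine in $e^t$, then $K(\epsilon)\le k$ for all $\epsilon$. Consequently,*
$$N(\epsilon)\le2k\{2m+\log_2(1+T\Delta/\epsilon)\}.$$

By contrast, a piecewise constant approximation of any nonconstant path needs $\Omega(\epsilon^{-1/2})$ values, since on bounded intervals an $\epsilon$-optimal point lies within $\mathcal O(\sqrt\epsilon)$ of the solution. Exact homotopy methods take $k$ steps, but they need the explicit form of the loss, and $k$ can be exponentially large [Gärtner et al., 2012]. Algorithm 1 is not told that the loss is piecewise linear, and it obeys (4) however large $k$ is.

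Smoothed piecewise linear losses also show that the logarithm in (5) is necessary.

**Theorem 6.** *Let $p=2$ and $t_{\max}=1$. Let $k\ge1$ be an integer with $J=\lfloor\pi/(36k\sqrt\epsilon)\rfloor\ge2$. There is a finite family of differentiable, convex, $2$-Lipschitz losses, each with $K(\epsilon)\le2k+3$, that has the following property. Suppose a possibly randomized method observes the solution, its loss and its gradient at no more than $n$ adaptively chosen grid points. If it has error at most $\epsilon$ with probability at least $1/2$ on each member of the family, then*
$$n\ge k\log_3J-1 .$$

For $k\le\epsilon^{-1/3}$ this is $\Omega(k\log(1/\epsilon))$, which matches (5). The construction shows that every $1$-Lipschitz function on a suitable interval occurs as the polar angle of a planar solution path. A binary search argument, like that of Baran and Demaine [2005], then applies.

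## 4 Examples

Put $\zeta(t)=e^{t/2}\|\theta(t)\|/(e^t-1)$. With exact solutions and $c_1=1$, rule (13) of Zhu and Liu [2023] takes steps of length at most $\sqrt\epsilon/\zeta(t)$. Its leading constant is therefore at least $\int\zeta$. Maximizing $\omega$ over $\theta'$ gives $\omega\le\zeta^2/4$, so $\Lambda\le\frac14\int\zeta$ for every loss.

**Example 1: Ridge regression.** For $L(\theta)=\|\theta-\theta^\star\|^2/2$ and $t_{\max}=\infty$, the path is $(1-e^{-t})\theta^\star$. Here $\Lambda=R/3$, while $\int\zeta=2R$.

**Example 2: Logistic regression.** Since $\Delta\le\ln2$, the range $t_{\max}=10$ used in the experiments of Zhu and Liu [2023] has $\Lambda\le1.32$. This holds for every dataset and every scaling of the features.

**Example 3: Huber loss.** Let $L(\theta)=H(\theta^{(1)}-1)$, where $\theta^{(1)}$ is the first coordinate, $H'(x)=\max\{-1,\min\{1,x/w\}\}$, and $0<w\le1/2$. The path crosses a region of curvature $1/w$ and length at most $w$, and the loss is linear along the rest of the path. Thus $\Lambda\le\sqrt w/2$, whereas $\int\zeta$ is bounded below independently of $w$. The saving is therefore unbounded even among differentiable losses.

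## 5 Discussion

Theorems 3 and 4 identify the cost of a guaranteed solution path for each differentiable convex loss in dimension at least two. When $\Lambda>0$, the exponent $1/2$ cannot be lowered without prior information about the loss. When $\Lambda=0$, Algorithm 1 uses $o(\epsilon^{-1/2})$ points.

Our results count grid points and do not bound the iterations of the inner solver. Criterion (3) can be stricter than the criterion of Zhu and Liu [2023]. We have not determined the sharp constant for $p=1$, and we have not run numerical experiments. It would be interesting to know whether the same Hessian length governs other penalties.

# Supplementary material

## S1 Preliminary results and supporting lemmas

Write $x_t=\theta(t)$. For $t>0$, the vector $g_t=-x_t/s_t$ is a subgradient of $L$ at $x_t$. Let $g_0$ be a subgradient at $0$ of norm $G$. Define

$$\ell_t(\theta)=L(x_t)+\langle g_t,\theta-x_t\rangle,\qquad D(c,t)=L(x_c)-\ell_t(x_c)\ge0 .$$

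Then

$$D(c,t)+D(t,c)=\langle g_c-g_t,x_c-x_t\rangle. \tag{S1}$$

Call $t\in(0,t_{\max})$ *regular* if the path is differentiable at $t$.

**Lemma S1.** *Let Assumption (A) hold, and let $I=[a,b]$.*

*(i) We have $\|g_t\|\le G$ and*
$$(s_b-s_a)W(I)=s_aD(b,a)+s_bD(a,b)\ge0. \tag{S2}$$
*Also $\|x_b-x_a\|\le G(s_b-s_a)$ and $W(I)\le(s_b-s_a)\|g_a\|^2/4$.*

*(ii) If $a<c<b$, then $W([a,c])+W([c,b])\le W(I)$. Hence $W$ and $E$ are monotone under inclusion.*

*(iii) Nonoverlapping intervals $I_j\subset[T_0,t_{\max}]$ satisfy $\sum_jW(I_j)\le\Delta$ and $\sum_j\sqrt{E(I_j)}\le\sqrt{e^{-T_0}B}$.*

*(iv) At a regular $t$, $\omega(t)=(1-e^{-t})\langle g'_t,x'_t\rangle$. If intervals $I_j\ni t$ satisfy $E(I_j)\to0$, then $W(I_j)/|I_j|\to\omega(t)$.*

*Proof.* (i) Equation (S1) with $c=0$ gives $\|x_t\|^2/s_t\le G\|x_t\|$, so $\|g_t\|\le G$. Substituting $s_cg_c=-x_c$ into the right side of (S2) gives
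$$(s_b-s_a)\{L(x_a)-L(x_b)\}-\|x_b-x_a\|^2,$$
which is the left side. Both remaining claims follow from
$$0\le W(I)\le\|g_a\|\,\|x_b-x_a\|-\frac{\|x_b-x_a\|^2}{s_b-s_a}.$$

(ii) The loss increments are additive, and $\|y+z\|^2/(\sigma+\tau)\le\|y\|^2/\sigma+\|z\|^2/\tau$ for $\sigma,\tau>0$.

(iii) The first bound holds because $0\le W(I)\le L(x_a)-L(x_b)$. For the second, put
$$\mu(I)=L(x_a)-L(x_b)+\tfrac12(\|x_b\|^2-\|x_a\|^2).$$
The inequality $F_a(x_a)\le F_a(x_b)$ gives $\mu(I)\ge e^a\{L(x_a)-L(x_b)\}\ge e^aW(I)$. So $\mu$ is nonnegative and additive, with total mass $B$. Since $\tanh(z/4)\le1-e^{-z}$, we get $E(I)\le(e^{-a}-e^{-b})\mu(I)$. Now apply the Cauchy–Schwarz inequality.

(iv) The formula for $\omega$ follows by differentiating $g_t=-x_t/s_t$. By (S1), $D(c,t)=\mathcal O((c-t)^2)$, so $c\mapsto L(x_c)$ has derivative $\langle g_t,x_t'\rangle$ at $t$. Along any subsequence with $|I_j|\to0$, therefore,
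$$W(I_j)/|I_j|\to-\langle g_t,x_t'\rangle-e^{-t}\|x_t'\|^2=\omega(t).$$
Along a subsequence with $|I_j|\ge2r>0$, we have $W(I_j)\to0$. One of $[t-r,t]$ and $[t,t+r]$ lies in infinitely many of these intervals. By (ii), $W$ vanishes on it and on its subintervals. Then $\omega(t)=0$, and the limit is again $\omega(t)$. ∎

By (i), almost every $t$ is regular. Applying Fatou's lemma to (iii) and (iv) along finer and finer partitions gives $\int\omega\le\Delta$ and $\Lambda\le\sqrt B$. The first of these implies $\Lambda\le\sqrt{t_{\max}\Delta}/2$.

**Lemma S2.** *Every interval $I$ examined by Algorithm 1 satisfies $|\hat E(I)-E(I)|\le\epsilon/m\le\epsilon/2$.*

*Proof.* Let $I=[a,b]$ and $\xi=\max(\xi_a,\xi_b)$. The interval arises from $[0,T]$ by repeated equal subdivision, so $a$ is an integer multiple of $|I|$. Each nonzero endpoint $c$ thus has $s_c\ge c\ge|I|$.

Strong convexity and (1) give $\|\theta_c-x_c\|\le\xi_c$. The subgradient inequality gives $L(\theta_c)-L(x_c)\ge-G\xi$. In the other direction, (1) gives
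$$s_c\{L(\theta_c)-L(x_c)\}\le\xi^2/2+\langle x_c,x_c-\theta_c\rangle\le\xi^2/2+s_cG\xi .$$

The number $d=(\|\theta_b-\theta_a\|-\xi_a-\xi_b)_+$ lies between $\|x_b-x_a\|-4\xi$ and $\|x_b-x_a\|$. Hence
$$0\le\|x_b-x_a\|^2-d^2\le8G\xi(s_b-s_a).$$
Together these bounds yield $|\hat W(I)-W(I)|\le10G\xi+\xi^2/|I|$. Since $W\ge0$ and $\tanh(|I|/4)\le|I|/4$,
$$|\hat E(I)-E(I)|\le\tfrac34\xi^2+\tfrac52|I|G\xi .$$
Intervals adjacent to a grid point only shrink after it is created, so (3) finishes the proof. ∎

**Lemma S3.** *Let $\tau\ge\epsilon$, and suppose the algorithm bisects intervals with $\hat E>\tau$ until none remains.*

*(i) Starting from one interval $I$, there are at most $3\sqrt{|I|W(I)/\tau}$ bisections.*

*(ii) Starting from nonoverlapping intervals in $[T_0,T]$, there are at most $2T+7\sqrt{e^{-T_0}B/\tau}$ bisections in total.*

*Proof.* (i) A bisected interval $I'$ has $E(I')>\tau/2$, so $|I'|W(I')>2\tau$. Put $Y=|I|W(I)/(2\tau)$. By superadditivity, at most $\min\{2^j,2^{-j}Y\}$ intervals are bisected at depth $j$. The sum over $j\ge0$ is at most $4\sqrt Y$.

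(ii) At most $2T$ bisections involve intervals longer than $1$. The others take place within nonoverlapping intervals of length at most $1$. Because $\tanh(z/4)\ge\min(z,1)/5$, every interval satisfies
$$|I|W(I)\le5\max(1,|I|)E(I). \tag{S3}$$
Combine this with (i) and Lemma S1(iii), using $3\sqrt5<7$. ∎

## S2 Proof of Theorem 1

Write $s_t=(1-w)s_a+ws_b$, so that $F_t=(1-w)F_a+wF_b$ and $\tilde\theta(t)=(1-w)\theta_a+w\theta_b$. For $c\in\{a,b\}$ we have $F_c(\theta)\ge F_c(x_c)+\|\theta-x_c\|^2/2$. Averaging and minimizing over $\theta$ gives
$$F_t(x_t)\ge(1-w)F_a(x_a)+wF_b(x_b)+\tfrac12w(1-w)\|x_b-x_a\|^2 .$$
Convexity of $L$ and expansion of the squared norm give
$$F_t(\tilde\theta(t))\le(1-w)F_a(\theta_a)+wF_b(\theta_b)+w(1-w)\Big[(s_b-s_a)\{L(\theta_a)-L(\theta_b)\}-\tfrac12\|\theta_b-\theta_a\|^2\Big].$$

Both $\|x_b-x_a\|$ and $\|\theta_b-\theta_a\|$ are at least $(\|\theta_b-\theta_a\|-\xi_a-\xi_b)_+$. Subtracting the first display from the second and dividing by $e^t$ bounds the error by
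$$\frac{\max(\xi_a,\xi_b)^2}2+\frac{w(1-w)(e^b-e^a)}{(1-w)e^a+we^b}\,\hat W(I).$$
Finally, $e^a/w+e^b/(1-w)\ge(e^{a/2}+e^{b/2})^2$. The coefficient of $\hat W(I)$ is thus at most
$$\frac{e^{b/2}-e^{a/2}}{e^{b/2}+e^{a/2}}=\tanh(|I|/4).\qquad∎$$

## S3 Proof of Theorem 2

*Accuracy.* Termination follows from Lemma S3, and the error bound on $[0,T]$ follows from Theorem 1. If $t_{\max}=\infty$ and $t\ge T$, then
$$F_t(\theta_T)-F_t(x_t)=\frac{s_t}{s_T}\{F_T(\theta_T)-F_T(x_t)\}+\Big(\frac{s_t}{s_T}-1\Big)\frac{\|x_t\|^2-\|\theta_T\|^2}2\le\frac{s_t}{s_T}\cdot\frac{\xi_T^2+R^2}2 .$$
Divide by $e^t$, and use $s_T=\epsilon^{-2}$ and $\xi_T\le1$.

*Proof of (4).* A cell that is cut in step 3(a) has $\hat E(I)\le2E(I)$. The cut therefore adds at most $2\sqrt{2E(I)/\epsilon}$ points.

By Lemma S3(i), the bound $E(I)\le|I|W(I)/4$ and the Cauchy–Schwarz inequality, steps 2, 3(a) and 3(b) add at most $3/2$, $\sqrt2$ and $3$ times $\sqrt{T\Delta/\epsilon}$ points. This gives the first bound. By Lemmas S3(ii) and S1(iii), they also add at most
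$$2T+\tfrac72\sqrt{B/\epsilon},\qquad 2\sqrt{2B/\epsilon},\qquad 2T+7\sqrt{B/\epsilon}$$
points. This gives the second.

*Proof of (5).* Take a partition attaining $K=K(\epsilon)$. Split each interval $[a,b]$ with $W>0$ at a point $c$ where $W([a,c])=W([a,b])/2$, which exists by continuity. By superadditivity, every resulting interval has $E\le\epsilon/2$. There are at most $2K-1$ interior breakpoints.

Any interval that the algorithm divides has $E>\epsilon/2$. By monotonicity it contains one of these breakpoints in its interior. Its length exceeds $2\epsilon/\Delta$, since $E(I)\le|I|\Delta/4$.

The divided intervals that contain a given breakpoint in their interior are nested, and each is at most half as long as the previous one. There are thus at most $\log_2(1+T\Delta/\epsilon)$ of them. Each division adds one point, except for at most one cut in step 3(a), which adds fewer than $2m$. Summing over the breakpoints and counting the point $T$ gives (5). ∎

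## S4 Proof of Theorem 3

Throughout, $\epsilon\to0$, so $m\to\infty$ and $T=\mathcal O(m)$. By Lemma S3(ii), step 2 adds $o(\epsilon^{-1/2})$ points. Every cell, and hence every part, has
$$E\le(m^2+1)\epsilon\to0 .$$
Lemma S1(iv) therefore applies to the cells and parts containing a given regular point.

Set $T_0=t_{\max}$ if this is finite. Otherwise fix a large $T_0$, which we send to infinity after taking $\epsilon\to0$. For nonoverlapping intervals in $[0,T_0]$, consider the step function equal to $\sqrt{W(I)/|I|}$ on each interval $I$ and to zero elsewhere. Its squared $L^2$ norm is at most $\Delta$. All such functions thus form a uniformly integrable family.

*Step 1: the predicted count.* We have $\sqrt{E(I)}\le\frac12\int_I\sqrt{W(I)/|I|}\,dt$. By pointwise convergence and uniform integrability, the sum of $\sqrt{E(I)}$ over cells in $[0,T_0]$ has upper limit at most $\Lambda$. A cell containing $T_0$ in its interior contributes $o(1)$. Cells to the right of $T_0$, if any, contribute at most $\sqrt{e^{-T_0}B}$. Hence
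$$\limsup_{\epsilon\to0}\sum_{\text{cells }I}\sqrt{E(I)}\le\Lambda. \tag{S4}$$

*Step 2: the final value of $X$ is $o(\epsilon^{-1/2})$.* By Lemma S3(i), superadditivity and (S3), a single cell $I$ contributes at most
$$3\sqrt{|I|W(I)/\epsilon}=\mathcal O(m\sqrt{1+T})$$
to $X$. Fix $\eta\in(0,1)$. The cells whose processing starts while $X\sqrt\epsilon<\eta$ then contribute at most $(\eta+o(1))\epsilon^{-1/2}$ in total. Cells not contained in $[0,T_0]$, if any, contribute at most $(7\sqrt{e^{-T_0}B}+o(1))\epsilon^{-1/2}$.

The remaining processed cells are cut with margin at least $\eta$. Call a part $P$ of such a cell *bad* if $\hat E(P)>\epsilon$. Let $\phi_\epsilon$ equal $\sqrt{W(P)/|P|}$ on each bad part and zero elsewhere. By Lemma S3(i), these cells contribute at most $3\epsilon^{-1/2}\int_0^{T_0}\phi_\epsilon$.

We claim that $\phi_\epsilon(t)\to0$ at every regular $t$. If $\omega(t)=0$, this follows from Lemma S1(iv). Suppose that $\omega(t)>0$ and that, along a sequence of values of $\epsilon$, the point $t$ lies in a bad part $P$ of a cell $I$. Lemma S1(iv) and $E(I)\to0$ force $|I|\to0$. Thus
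$$E(I)\sim\omega(t)|I|^2/4,\qquad E(P)\sim\omega(t)|P|^2/4 .$$
Since $\hat E(I)>\epsilon$, Lemma S2 gives $\hat E(I)\sim E(I)$. Step 3(a) ensures that
$$|P|^2\le\frac{|I|^2\epsilon}{(1+\eta)^2\hat E(I)}.$$
Therefore
$$\hat E(P)\le\frac{(1+o(1))\,\epsilon}{(1+\eta)^2}+\frac\epsilon m<\epsilon$$
eventually. This contradicts the badness of $P$ and proves the claim.

Uniform integrability now gives $\int\phi_\epsilon\to0$. Letting $\eta\to0$, and $T_0\to\infty$ if needed, shows that $X\sqrt\epsilon\to0$.

*Step 3: conclusion.* By Step 2, all margins used in step 3(a) tend to zero uniformly. By Lemma S2, that step adds at most $(1+o(1))\sum_I\sqrt{E(I)/\epsilon}$ points. The other steps add $o(\epsilon^{-1/2})$ points, and (S4) completes the proof. ∎

## S5 Proof of Theorem 4

Let $\mathcal C=[0,t_{\max}+1]$. If $t_{\max}=\infty$, include the point $\infty$, with $g_\infty=0$. Then $\mathcal C$ is compact, and $x_c$ and $g_c=\nabla L(x_c)$ are continuous on it.

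**Lemma S4.** *Under the assumptions of Theorem 4, let $t$ be regular with $\omega(t)>0$, and let $\beta\in(0,1/2)$. For all sufficiently small $h>0$ there are differentiable convex losses $L^+$ and $L^-$, each with a minimizer, such that:*

*(i) both agree with $L$ near $x_c$ for every $c\in\mathcal C$ with $|c-t|\ge h$;*

*(ii) every $z\in\mathbb R^p$ has error greater than $(1-2\beta)\omega(t)h^2$ at $t$ for at least one of them.*

*Proof.* Put $q=\langle g_t',x_t'\rangle=\omega(t)/(1-e^{-t})>0$.

*Step 1: the divergences near $t$.* The path is locally Lipschitz, so
$$D(c,t)=\int_t^c\langle g_r-g_t,x_r'\rangle\,dr=\Big\langle g_t',\int_t^c(r-t)x_r'\,dr\Big\rangle+o((c-t)^2).$$
Integration by parts turns the last integral into $\int_t^c(x_c-x_r)\,dr=\frac12(c-t)^2x_t'+o((c-t)^2)$. Together with (S1), this gives
$$D(c,t)=\tfrac q2(c-t)^2+o((c-t)^2),\qquad D(t,c)=\tfrac q2(c-t)^2+o((c-t)^2). \tag{S5}$$

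*Step 2: the divergences away from $t$.* Both are positive for every $c\ne t$. Indeed, if one vanishes, differentiability of $L$ gives $\ell_c=\ell_t$. Then $\nabla L=g_t$ on the segment from $x_c$ to $x_t$.

For finite $c$, this segment consists of the points $-s_rg_t$ with $r$ between $c$ and $t$. These points solve the corresponding regularized problems, so $g_r=g_t$ for those $r$, and $q=0$. For $c=\infty$ we get $g_t=0$, so $x_t=0$ minimizes $L$ and the path is constant. Both cases contradict $q>0$.

By compactness, both divergences are bounded below by a positive constant outside any neighborhood of $t$.

*Step 3: a tilted plane.* Since $p\ge2$, there is a unit vector $\nu\perp x_t'$. Choose $M\ge4\|g_t'\|/\beta$ so large that $q^2/M^2\le\beta\omega(t)$. Define
$$\gamma=\tfrac12(1-\beta)qh^2,\qquad A(\theta)=\ell_t(\theta)+\gamma+Mh\langle\nu,\theta-x_t\rangle,\qquad y=x_t-\frac{qh}M\nu .$$
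Then $A(y)=\ell_t(y)+\gamma-qh^2\le\ell_t(y)-\gamma$. We claim that, for small $h$ and all $c\in\mathcal C$ with $\rho:=|c-t|\ge h$,
$$A(x_c)<L(x_c),\qquad \ell_c(y)<\ell_t(y)-\gamma. \tag{S6}$$

Using (S5), $h\le\rho$ and $\langle\nu,x_c-x_t\rangle=o(\rho)$, we obtain
$$L(x_c)-A(x_c)=D(c,t)-\gamma-Mh\langle\nu,x_c-x_t\rangle\ge\tfrac12\beta q\rho^2-o(\rho^2),$$
$$\ell_t(y)-\gamma-\ell_c(y)=D(t,c)-\gamma-\langle g_c-g_t,y-x_t\rangle\ge\tfrac14\beta q\rho^2-o(\rho^2).$$
The remainders are uniform in $h\le\rho$. This proves (S6) for $\rho\le\rho_0$, with $\rho_0>0$ independent of $h$. For $\rho>\rho_0$, the divergences are bounded below by Step 2 and the other terms are $\mathcal O(h)$. The claim follows. From now on, fix such an $h<t$.

*Step 4: lowering the loss at $y$.* Let
$$U(\theta)=\ell_t(y)-\gamma+\tfrac\kappa2\|\theta-y\|^2,$$
and let $L_0$ be the supremum of all affine functions that lie below both $L$ and $U$. An affine function $\ell$ lies below $U$ exactly when
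$$\ell(y)+\|\nabla\ell\|^2/(2\kappa)\le\ell_t(y)-\gamma .$$
By (S6) and compactness, we can choose $\kappa$ so that this holds strictly for all $\ell_c$ with $|c-t|\ge h$. By continuity of $\nabla L$, it then holds for the tangent planes of $L$ at all points near these $x_c$. Hence $L_0$ is finite and convex, equals $L$ near these points, and satisfies $L_0(y)\le\ell_t(y)-\gamma$.

The function $L_0$ is differentiable. To see this, suppose that distinct affine functions $\ell$ and $\ell'$ support it at $x$, and let $\bar\ell$ be their average. The nonnegative quadratics $U-\ell$ and $U-\ell'$ have different minimizers, so $U-\bar\ell$ has a positive minimum. Let $\ell''$ be the tangent plane of $L$ at $x$. For small $\sigma>0$, the function $(1-\sigma)\bar\ell+\sigma\ell''$ lies below both $U$ and $L$. Evaluating it at $x$ gives $L(x)\le L_0(x)$. So $\ell$ and $\ell'$ both support $L$ at $x$, which is impossible.

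*Step 5: the two losses.* For $\eta>0$, let $H_\eta(z)=|z|$ when $|z|\ge\eta$, and $H_\eta(z)=(z^2+\eta^2)/(2\eta)$ otherwise. The function
$$S_\eta(u,v)=\tfrac12\{u+v+H_\eta(u-v)\}$$
is differentiable, convex and nondecreasing in both arguments. It lies between $\max(u,v)$ and $\max(u,v)+\eta$, and equals $\max(u,v)$ when $|u-v|\ge\eta$. Set
$$L^+(\theta)=S_\eta(L_0(\theta),A(\theta))+(\|\theta\|^2-R_0^2)_+^2,$$
where $R_0$ exceeds $\|y\|$ and $\max_{c\in\mathcal C}\|x_c\|$. This loss is differentiable, convex and coercive. By (S6) and compactness, it satisfies (i) for small $\eta$.

Let $f_t^+$ be its scaled objective. We use the identity
$$(1-e^{-t})\ell_t(\theta)+\tfrac12e^{-t}\|\theta\|^2=f_t(x_t)+\tfrac12e^{-t}\|\theta-x_t\|^2 .$$
If $\langle\nu,z-x_t\rangle\ge0$, then $L^+(z)\ge A(z)\ge\ell_t(z)+\gamma$. Also $L^+(y)\le\ell_t(y)-\gamma+\eta$. Therefore
$$f_t^+(z)-f_t^+(y)\ge2(1-e^{-t})\gamma-\eta-\frac{q^2h^2}{2M^2}\ge\big(1-\tfrac32\beta\big)\omega(t)h^2-\eta .$$
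For small $\eta$ this exceeds $(1-2\beta)\omega(t)h^2$. Construct $L^-$ in the same way from $-\nu$. The two half-spaces cover $\mathbb R^p$, which proves (ii). ∎

*Proof of Theorem 4.* We may assume $\delta<1/2$ and $\Lambda>0$. Let $\mathcal A\subset(0,t_{\max})$ be a compact set of regular points on which $\omega$ is positive and continuous. For $t\in\mathcal A$, put
$$h_\epsilon(t)=\sqrt{\frac{\epsilon}{(1-2\beta)\omega(t)}} .$$
Run the method on $L$. Call $t$ *covered* if some grid point $c$ satisfies $|c-t|<h_\epsilon(t)$.

Fix $t\in\mathcal A$ and take $\epsilon$ small enough for Lemma S4 to apply with $h=h_\epsilon(t)$. Run the method on $L$, $L^+$ and $L^-$ with the same random seed. If $t$ is not covered, the three runs coincide, and their common output has error greater than $\epsilon$ for $L^+$ or $L^-$. By validity, $\mathbb P(t\text{ is covered})\ge1-2\delta$ for all small $\epsilon$.

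The points covered by one grid point form a set of diameter $\mathcal O(\sqrt\epsilon)$, whose measure is at most twice the supremum of $h_\epsilon$ on it. By uniform continuity of $\omega$ on $\mathcal A$, the integral of $1/(2h_\epsilon)$ over this set is at most $1+o(1)$, uniformly in the grid point. Summing over grid points and taking expectations gives
$$(1+o(1))\{\mathbb EN'(\epsilon)+1\}\ge\int_{\mathcal A}\frac{\mathbb P(t\text{ is covered})}{2h_\epsilon(t)}\,dt .$$
Fatou's lemma yields
$$\liminf_{\epsilon\to0}\sqrt\epsilon\,\mathbb EN'(\epsilon)\ge(1-2\delta)\sqrt{1-2\beta}\cdot\frac12\int_{\mathcal A}\sqrt\omega\,dt .$$
By Lusin's theorem, $\mathcal A$ can be chosen to make $\frac12\int_{\mathcal A}\sqrt\omega$ arbitrarily close to $\Lambda$. Let $\beta\to0$. ∎

## S6 Proof of Theorem 5

On one piece of the path, write $x_t=x+s_td$. Along this segment, the set of affine functions attaining the maximum in $L$ changes only finitely often. Between changes the subdifferential of $L$ is constant. For $a<b$ in such a stretch, $D(a,b)=D(b,a)=0$, so (S2) gives
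$$L(x_a)-L(x_b)=(s_b-s_a)\|d\|^2 .$$
By continuity and addition, this identity holds on the entire piece. Hence $W$ and $E$ vanish on it, and $K(\epsilon)\le k$. Now apply (5). ∎

## S7 Proof of Theorem 6

In this section we index solutions by $s=e^t-1$.

*Step 1: a loss with a prescribed path.* Let $\psi$ be a $1$-Lipschitz function on $[\pi/6,\pi/4]$. For $s=\tan\varphi\in[s_-,1]$, where $s_-=1/\sqrt3$, define
$$z_s=\sec\varphi\,\big(\cos\psi(\varphi),\sin\psi(\varphi)\big),\qquad A_s(\theta)=\frac{1-\langle z_s,\theta\rangle}{s},\qquad L_\psi=\max_{s_-\le s\le1}A_s .$$
The loss $L_\psi$ is convex. It is $2$-Lipschitz because $\|z_s\|/s=1/\sin\varphi\le2$.

For $s'=\tan\varphi'$, the Lipschitz condition gives
$$\langle z_s,z_{s'}\rangle\ge\sec\varphi\,\sec\varphi'\cos(\varphi-\varphi')=1+ss' .$$
Thus $A_s(z_{s'})\le-s'$, with equality when $s=s'$. It follows that $L_\psi(z_s)=-s$ and $-z_s/s\in\partial L_\psi(z_s)$. So $z_s$ is the solution at $s$.

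Since $A_s(0)=1/s$, each difference $A_{s_-}-A_s$ is nonnegative at $0$ and at $z_{s_-}$, and hence on the segment between them. Each difference $A_1-A_s$ is nonpositive at $0$ and nonnegative at $z_1$, and hence nonnegative on the ray beyond $z_1$. The solution is therefore $(s/s_-)z_{s_-}$ for $s\le s_-$ and $sz_1$ for $s\ge1$. On these two pieces the subgradient is constant, so $W=0$.

If $\psi$ has constant slope $\pm1$ on an interval, then $z_s$ is a fixed rotation of $(1,\pm s)$ there. The path has unit speed in $s$ and the loss decreases at unit rate. So $W=0$ on such an interval as well.

*Step 2: the family.* Divide $[\pi/6,\pi/4]$ into $k$ blocks, each consisting of $J$ subintervals of length
$$\eta=\frac{\pi}{12kJ}\ge3\sqrt\epsilon .$$
For $\sigma\in\{1,\dots,J\}^k$, let $\psi_\sigma(\pi/6)=0$. Give $\psi_\sigma$ slope $-1$ on subinterval $\sigma_i$ of block $i$, and slope $+1$ elsewhere. By Step 1, the corresponding path splits into at most $2k+3$ intervals with $E=0$.

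Each block raises $\psi_\sigma$ by $(J-2)\eta$, whatever $\sigma$ is. The solution and loss at a point in subinterval $j$ of block $i$ therefore depend only on whether $\sigma_i<j$, $\sigma_i=j$ or $\sigma_i>j$. Outside $[s_-,1]$ they do not depend on $\sigma$. Every grid point thus has at most three possible replies.

If $\sigma_i<\sigma_i'$, the angles $\psi_\sigma$ and $\psi_{\sigma'}$ differ by $2\eta$ at the end of subinterval $\sigma_i$ of block $i$. The two solutions there are at distance at least $2\sin\eta>5\sqrt\epsilon$.

*Step 3: smoothing.* Replace each loss by its Moreau envelope
$$\theta\mapsto\min_y\Big\{L_{\psi_\sigma}(y)+\frac{\|y-\theta\|^2}{2r}\Big\},\qquad 0<r<s_- ,$$
which is differentiable, convex and $2$-Lipschitz. Let $x$ be the original solution at $s+r$, and put $g=-x/(s+r)$. At the point $x+rg=-sg$, the envelope has gradient $g$ and value $L_{\psi_\sigma}(x)+r\|g\|^2/2$. This point is therefore its solution at $s$.

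Consequently each grid point still has at most three replies, and the reply at $s=0$ does not depend on $\sigma$. Solutions and loss values converge to the original ones as $r\to0$. The family is finite, so for small $r$ every member has $K(\epsilon)\le2k+3$, and any two paths remain more than $5\sqrt\epsilon$ apart at some $s\le1$.

*Step 4: counting.* For $s\le1$, the objective $f_t$ is $\frac12$-strongly convex. Every $\epsilon$-optimal point is then within $2\sqrt\epsilon$ of the solution. No output path can have error at most $\epsilon$ for two members of the family.

For a fixed random seed, a method using at most $n$ grid points has at most $3^n$ possible outputs on the family. Its success probability under a uniformly chosen $\sigma$ is thus at most $3^n/J^k$. This probability must be at least $1/2$, which gives $n\ge k\log_3J-1$. ∎
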